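# Asynchronous broadcast-based learning with dependent link failures: a sharp convergence condition in Euclidean, Hilbert and Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhao, Song, Ye and Gu proved that their asynchronous broadcast proximal algorithm converges almost surely. They assumed i.i.d. link failures and differentiable convex objectives on $\mathbb R^n$ with bounded gradients. We prove convergence of the same algorithm for dependent, nonstationary links and for nonsmooth, constrained convex objectives with no growth bound, on any Hadamard space. Convergence is weak in general and is ordinary convergence in $\mathbb R^n$. Besides symmetry and connectivity, the network must satisfy one condition: if $v(N)$ bounds the mean-square error of a node's update frequency over $N$ rounds, then $\sum_N v(N)/N<\infty$. This condition is sharp, even for three nodes and smooth objectives in the plane.

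**KEYWORDS** Broadcast gossip; dependent link failures; proximal method; local step sizes; weak convergence

## 1. Introduction

Sensors that collect data in different places often have to fit one model without sending the data to a centre. Each node $i\in\mathcal V=\{1,\dots,m\}$, $m\ge2$, holds a convex objective $F_i$ on a model space $\mathcal X$, and the network must solve

$$\min_{x\in\mathcal X}\Big\{F(x):=\sum_{i=1}^mF_i(x)\Big\}.\tag{1}$$

Zhao, Song, Ye and Gu [1] proposed a method that needs no common clock, neighbour list or acknowledgement. One node broadcasts its estimate. Each receiver averages it with its own and takes a proximal step, whose size is the reciprocal of the number of updates it has made.

Theorems 3.4 and 3.5 of [1] show that all nodes converge almost surely to one minimizer. They require $\mathcal X=\mathbb R^n$, bounded gradients and i.i.d. link failures. These hypotheses exclude least squares, private constraints, fading channels with memory and most models of mobility. This paper removes all three.

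### 1.1. Related work

Broadcast gossip was introduced for averaging in [2]. Nedić [3] extended it to convex optimization, and the step size in [1] comes from her work. Both [1] and [3] assume independent rounds. Morral, Bianchi and Fort [4] show that unbalanced communication changes the function being minimized, so some balance assumption is needed.

Dependent random networks are treated by Aghajan and Touri [5] for bounded subgradients, and in [6] for subgradients of linear growth. There, all nodes take a step in every round with a common step size, which requires a global clock. Borkar [7] showed that local counters equalize update rates in the limiting differential equation. That alone does not give convergence to a point when minimizers are not unique, as Theorem 3.6 illustrates. AsySPA [8] tolerates uneven update rates, but needs out-degrees and bounded subgradients. The recent method of van Elst et al. [9] converges in $\mathbb R^n$ whenever a primal–dual solution exists, using two-way exchanges on independently sampled edges.

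Less is known in infinite dimensions, even without a network. Passty [10] and Bianchi [11] prove weak convergence of *averages* of proximal iterates. Weak convergence of the iterates is known for deterministic penalty schemes [12]. Bačák [13] treats the splitting proximal method in locally compact Hadamard spaces. Pischke [14] recently removed local compactness, keeping a Lipschitz-type growth condition. Gossip without objectives in such spaces appears in [15].

### 1.2. Motivation and contribution

We ask what the algorithm of [1] really needs from the network and from the objectives. To our knowledge, the following answers are new.

1. **A sharp condition on the links.** Independence is replaced by $\sum_Nv(N)/N<\infty$, where $v(N)$ bounds the mean-square error of the update frequencies. The i.i.d. model has $v(N)=1/N$. We allow $v(N)=(\log N)^{-1-\eta}$ for any $\eta>0$, and show that $v(N)=1/\log N$ is not enough.
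2. **No growth bound and no compactness.** The iterates themselves converge weakly in any Hadamard space. The objectives may take the value $+\infty$. For real-valued continuous convex objectives on a Hilbert space, existence of a minimizer is all they must satisfy.
3. **Local counters outperform the steps they estimate.** The analyses in [1,3] treat the local step as an approximation of $1/(k\delta_i)$, where $\delta_i$ is the update frequency of node $i$. With that ideal step, our convergence theorem is false.

Several ingredients are borrowed. The series in item 1 is the Davenport–Erdős–LeVeque criterion for a strong law of large numbers [16]. Using an earlier iterate as a comparison point is a device from last-iterate analysis [17]. Corrected Lyapunov functions are standard in stochastic approximation [18], and Assumption 4 is a calmness, or exact penalty, condition [19].

### 1.3. Notations and Assumptions

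**Notation.** Throughout, $(\mathcal X,d)$ is a Hadamard space. This is a complete metric space in which any $x,y$ are joined by a geodesic $t\mapsto(1-t)x\oplus ty$, $t\in[0,1]$, satisfying

$$d^2\big((1-t)x\oplus ty,z\big)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y)\tag{2}$$

for all $z$. Hilbert spaces are examples, with $\oplus$ the usual sum. Convexity means convexity along geodesics.

The *asymptotic centre* of a bounded sequence $(z_k)$ is the minimizer of $\limsup_kd(z_k,\cdot)$. The sequence *converges weakly* to $z$ if $z$ is the asymptotic centre of every subsequence. In a Hilbert space this is the usual notion [20].

Rounds are numbered by the ticks of the nodes' Poisson clocks. In round $k$, node $i_k$ broadcasts, the nodes in $J_k\subseteq\mathcal V\setminus\{i_k\}$ receive, and the nodes in $K_k$ take a proximal step. The algorithm of [1] has $K_k=J_k$. We also allow the *sender variant* $K_k=\{i_k\}$.

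The pairs $(i_k,J_k)$ are adapted to a filtration $(\mathcal F_k)$, and $i_k$ is uniform given $\mathcal F_{k-1}$. Put $\Gamma_k(i)=\#\{l\le k:i\in K_l\}$ and $H(a)=\sum_{l=1}^a1/l$, with $H(0)=0$.

**Assumption 1 (symmetry).** For all $i,j,k$,
$$\mathbb P(i_k=i,\ j\in J_k\mid\mathcal F_{k-1})=\mathbb P(i_k=j,\ i\in J_k\mid\mathcal F_{k-1}).$$

**Assumption 2 (connectivity).** There are an integer $B\ge1$ and $p>0$ such that, for every $k\ge0$, the undirected edges $\{i_l,j\}$ with $j\in J_l$ and $k<l\le k+B$ connect $\mathcal V$ with conditional probability at least $p$ given $\mathcal F_k$.

**Assumption 3 (frequencies).** There are constants $\delta_i>0$ and a nonincreasing function $v$ with $\sum_{N\ge1}v(N)/N<\infty$ such that

$$\mathbb E\Big(\frac{\Gamma_{k+N}(i)-\Gamma_k(i)}N-\delta_i\Big)^2\le v(N)\qquad(i\in\mathcal V,\ k\ge0,\ N\ge1).\tag{3}$$

**Assumption 4 (objectives).** Each $F_i:\mathcal X\to(-\infty,+\infty]$ is convex and lower semicontinuous. Problem (1) has a nonempty solution set $S$ and a finite value $F^*$. For some $L_0\ge0$,

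$$\sum_iF_i(z^i)+L_0\sum_id(z^i,z)\ge F^*\qquad\text{for all }z,z^1,\dots,z^m\in\mathcal X.\tag{4}$$

Inequality (4) holds in each of the following cases.

- *$\mathcal X$ is a Hilbert space and multipliers exist*, that is, $\sum_iu_i=0$ for some $u_i\in\partial F_i(x^*)$. Then $\sum_iF_i(z^i)\ge F^*+\sum_i\langle u_i,z^i-z\rangle$.
- *All objectives except possibly $F_1$ are $\ell$-Lipschitz near some $x^*\in S$.* Near $x^*$ we have $\sum_iF_i(z^i)\ge F(z^1)-\ell\sum_id(z^i,z^1)$, which gives (4) locally with $L_0=m\ell$. The left side of (4) is jointly convex, so this local minimum is global.

The hypotheses of [1], where $p_{ij}=p_{ji}$, therefore imply Assumptions 1–4, with $B=m-1$ and $v(N)=1/N$.

## 2. Algorithm design

### 2.1. The algorithm

Fix $\theta\in(0,1)$ and arbitrary deterministic starting points $x_0^i\in\mathcal X$. In round $k$, set

$$y_k^i=(1-\theta)x_{k-1}^i\oplus\theta x_{k-1}^{i_k}\qquad(i\in J_k),\tag{5}$$

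$$x_k^i=\arg\min_{x\in\mathcal X}\Big\{F_i(x)+\frac{d^2(x,y_k^i)}{2\alpha_{i,k}}\Big\},\qquad\alpha_{i,k}=\frac1{\Gamma_k(i)}\qquad(i\in K_k).\tag{6}$$

For $i\notin J_k$ put $y_k^i=x_{k-1}^i$. For $i\notin K_k$ put $x_k^i=y_k^i$ and $\alpha_{i,k}=0$. With $\mathcal X=\mathbb R^n$ and $K_k=J_k$, this is exactly the algorithm of [1].

We follow two quantities.

- **Disagreement:** $s_k=\max_{i,j}d(x_k^i,x_k^j)$.
- **Oscillation while time doubles:** $\Delta_r=\max\{d(x_k^1,x_l^1):2^r\le k,l\le2^{r+1}\}$.

**Remark 1.** For the sender variant, Assumption 3 always holds, with $\delta_i=1/m$ and $v(N)=1/N$. Our theorems then cover every link process satisfying Assumptions 1 and 2, including one that reacts to the iterates.

### 2.2. Algorithm interpretation

This subsection explains the proof informally. Whatever the links do, the steps of a node add up to a harmonic number:

$$\sum_{l\le k}\alpha_{i,l}=H(\Gamma_k(i)).\tag{7}$$

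Suppose the frequencies are wrong by about $\varepsilon_r$ between rounds $2^r$ and $2^{r+1}$. Bounding the effect term by term would require $\sum_r\varepsilon_r<\infty$. By (7), however, the errors telescope, and their net effect is only about $\sum_r\varepsilon_r\Delta_r$.

The main estimate bounds $\sum_r\Delta_r^2$ by the decrease of a Lyapunov function, with no Lipschitz assumption. It follows that $\sum_r\varepsilon_r^2<\infty$ is enough. The same estimate shows that every late iterate is close to a nearly optimal one, which takes the place of compactness.

## 3. Convergence analysis

We use three known results.

**Lemma 3.1 ([21]).** *Let $V_r,\eta_r\ge0$ be adapted to a filtration $(\mathcal G_r)$. If $\mathbb E[V_{r+1}\mid\mathcal G_r]\le V_r+\eta_r$ and $\sum_r\eta_r<\infty$ almost surely, then $V_r$ has a finite limit almost surely.*

**Lemma 3.2 ([22]).** *There is a universal constant $C_0$ such that real martingale differences $\xi_k$ satisfy $\mathbb E\max_l|\sum_{k\le l}\xi_k|\le C_0\,\mathbb E(\sum_k\xi_k^2)^{1/2}$.*

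**Lemma 3.3 ([20], Chapters 1–3).** *In a Hadamard space, $d$ is jointly convex, projections onto nonempty closed convex sets are nonexpansive, and each bounded sequence has a unique asymptotic centre. Any four points satisfy*

$$d^2(x,z)-d^2(y,z)\le d^2(x,w)-d^2(y,w)+2d(x,y)d(z,w).\tag{8}$$

*If $G$ is proper, convex and lower semicontinuous and $\alpha>0$, then $G+d^2(\cdot,y)/(2\alpha)$ has a unique minimizer $x$, and for every $w$,*

$$d^2(x,w)+d^2(x,y)+2\alpha G(x)\le d^2(y,w)+2\alpha G(w).\tag{9}$$

The three theorems below are proved in Appendices 1, 2 and 3.

**Theorem 3.4 (consensus).** *Under Assumptions 1–4, the iterates (5)–(6) satisfy*

$$\sum_k\mathbb E\,s_k^2<\infty,\qquad\sum_r\mathbb E\,\Delta_r^2<\infty.$$

In particular, $s_k\to0$ and $\sum_ks_k/k<\infty$ almost surely. These are the two conclusions of Theorem 3.4 in [1].

**Theorem 3.5 (convergence).** *Under Assumptions 1–4, almost surely there is $x_\infty\in S$ such that $x_k^i$ converges weakly to $x_\infty$ for every node $i$. Moreover, $d(x_k^i,x_\infty)\to0$ for every $i$ if a single objective $F_j$ has one of these properties:*

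*(a) its sublevel sets meet closed balls in compact sets, as is always the case in $\mathbb R^n$;*

*(b) for some $\mu>0$ and all $x,y$, $\;F_j(\frac12x\oplus\frac12y)\le\frac12F_j(x)+\frac12F_j(y)-\mu d^2(x,y)$.*

*If all objectives are Lipschitz on bounded sets, then also $F(x_k^i)\to F^*$ almost surely.*

The next theorem shows that the series condition cannot be relaxed, and that the local counters are needed to reach it.

**Theorem 3.6 (sharpness).** *Let $K_k=J_k$, and let $\theta$ and the starting points be arbitrary.*

*(a) Let $v>0$ be nonincreasing, with $Nv(N)$ nondecreasing and $\sum_Nv(N)/N=\infty$. There is a three-node network that satisfies Assumptions 1 and 2, and satisfies (3) with a constant multiple of $v$, with the following property. For certain differentiable convex objectives on $\mathbb R^2$ with bounded gradients and $S\ne\emptyset$, the iterates of every node are almost surely unbounded.*

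*(b) If $1/\Gamma_k(i)$ in (6) is replaced by $1/(k\delta_i)$, there is an instance on $\mathbb R$ satisfying Assumptions 1–4 whose iterates tend to $+\infty$ almost surely.*

Thus, among functions $v$ with these two monotonicity properties, frequency errors of order $v$ guarantee convergence **if and only if** $\sum_Nv(N)/N<\infty$.

## 4. Examples

The examples are analytical; no simulations are reported.

### 4.1. Unreliable links and moving sensors

Let $G_k$ be the undirected graph of working links in round $k$, adapted to $(\mathcal F_k)$. Suppose that $i_k$ is uniform given $\mathcal F_{k-1}$ and $G_k$, and that $J_k$ is its set of neighbours. Then Assumption 1 holds. The variables $\mathbf 1_{\{i\in J_k\}}-\deg_{G_k}(i)/m$ are bounded martingale differences, so Assumption 3 concerns only time averages of degrees.

Suppose $G_k$ is a function of a finite irreducible Markov chain, independent of the broadcasters, and the possible graphs have a connected union. Then Assumptions 2 and 3 hold with $v(N)=C/N$. This covers bursty channels, periodic sleep schedules and random motion on a finite grid.

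Much longer memory is also allowed. Under Assumption 2, it suffices that the degrees be stationary with covariances $O((\log l)^{-1-\eta})$ at lag $l$.

### 4.2. Regression and imaging

Regularized least squares is used in the experiments of [1], although its gradients are unbounded. It satisfies Assumption 4.

Tomography can also be treated without discretization. Take $\mathcal X=L^2([0,1]^3)$ and $F_i(x)=\frac12\|A_ix-b_i\|^2$, with $A_i$ bounded and linear. Let one node add a total variation penalty and constant upper and lower bounds on $x$. Its sublevel sets are then compact, and the other objectives are locally Lipschitz. Theorem 3.5(a) gives almost sure convergence in $L^2$.

## 5. Conclusion

The broadcast proximal algorithm converges without independent links, bounded gradients or finite dimension. The accuracy it needs from the update frequencies is described by the series $\sum_Nv(N)/N$, and moving the proximal step to the sender removes that requirement. The counterexample in Theorem 3.6(a) is nonstationary. We do not know whether stationarity alone can replace Assumption 3.

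## References

[1] Zhao L, Song WZ, Ye X, Gu Y. Asynchronous broadcast-based decentralized learning in sensor networks. Int J Parallel Emergent Distrib Syst. 2017. doi:10.1080/17445760.2017.1294690.

[2] Aysal TC, Yildiz ME, Sarwate AD, Scaglione A. Broadcast gossip algorithms for consensus. IEEE Trans Signal Process. 2009;57:2748–2761.

[3] Nedić A. Asynchronous broadcast-based convex optimization over a network. IEEE Trans Autom Control. 2011;56:1337–1351.

[4] Morral G, Bianchi P, Fort G. Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks. arXiv:1410.6956.

[5] Aghajan A, Touri B. Distributed optimization over dependent random networks. IEEE Trans Autom Control. 2023;68.

[6] Li T, et al. Distributed stochastic optimization with unbounded subgradients over randomly time-varying networks. arXiv:2008.08796.

[7] Borkar VS. Asynchronous stochastic approximations. SIAM J Control Optim. 1998;36:840–851.

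[8] Zhang J, You K. AsySPA: an exact asynchronous algorithm for convex optimization over digraphs. arXiv:1808.04118.

[9] van Elst A, Fercoq O, Colin I, Clémençon S. Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning. 2026. arXiv:2601.20571.

[10] Passty GB. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J Math Anal Appl. 1979;72:383–390.

[11] Bianchi P. Ergodic convergence of a stochastic proximal point algorithm. SIAM J Optim. 2016;26:2235–2260.

[12] Attouch H, Czarnecki MO, Peypouquet J. Prox-penalization and splitting methods for constrained variational problems. SIAM J Optim. 2011;21:149–173.

[13] Bačák M. Computing medians and means in Hadamard spaces. SIAM J Optim. 2014;24:1542–1566.

[14] Pischke N. Weak convergence of the stochastic proximal point method in metric spaces. 2026. arXiv:2605.20805.

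[15] Bellachehab A, Jakubowicz J. Random pairwise gossip on CAT(0) metric spaces. IEEE Conference on Decision and Control; 2014.

[16] Davenport H, Erdős P, LeVeque WJ. On Weyl's criterion for uniform distribution. Michigan Math J. 1963;10:311–314.

[17] Shamir O, Zhang T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML; 2013.

[18] Kushner HJ, Yin GG. Stochastic approximation and recursive algorithms and applications. 2nd ed. Springer; 2003.

[19] Burke JV. Calmness and exact penalization. SIAM J Control Optim. 1991;29:493–497.

[20] Bačák M. Convex analysis and optimization in Hadamard spaces. De Gruyter; 2014.

[21] Robbins H, Siegmund D. A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing methods in statistics. Academic Press; 1971. p. 233–257.

[22] Davis B. On the integrability of the martingale square function. Israel J Math. 1970;8:187–190.

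## Appendix 1. Proof of Theorem 3.4

Fix any $x^*\in S$ and write $x_k=x_k^1$. The letters $C,c$ denote positive deterministic constants that may change from line to line and do not depend on time indices. Each iterate takes only finitely many values, so the expectations below are finite.

**Step 1: Lipschitz minorants.** Fix $L>L_0$ and define

$$f_i(z)=\inf_w\{F_i(w)+Ld(w,z)\}-F_i(x^*),\qquad f=\sum_if_i,\qquad g_i=F_i-F_i(x^*)-f_i.$$

Taking $z^j=x^*$ for $j\ne i$ in (4) shows that $f_i$ is finite. It is convex and $L$-Lipschitz, and $g_i\ge0$. By (4), $f\ge0$. Since each $f_i(x^*)\le0$, we get $f_i(x^*)=g_i(x^*)=0$.

Suppose $f(z)=0$. By (4) and $L>L_0$, minimizing sequences for the $m$ infima all converge to $z$. Lower semicontinuity then gives $F(z)\le F^*$. Hence

$$f(z)=0\ \Longrightarrow\ z\in S.\tag{A1}$$

**Step 2: one round.** Put $\kappa=\theta(1-\theta)$ and

$$U_k(z)=\sum_id^2(x_k^i,z),\qquad e_k=\sum_{i\in J_k}d^2(x_{k-1}^i,x_{k-1}^{i_k})+\sum_id^2(x_k^i,y_k^i),$$

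$$\xi_k(z)=\theta\sum_{i\in J_k}\big[d^2(x_{k-1}^{i_k},z)-d^2(x_{k-1}^i,z)\big].$$

Let $z\in\mathcal X$, and let $z^i$ be points with $F_i(z^i)<\infty$. For $i\in K_k$, inequalities (8), (9) and $2ab\le a^2/2+2b^2$ give

$$d^2(x_k^i,z)-d^2(y_k^i,z)\le-\tfrac12d^2(x_k^i,y_k^i)-2\alpha_{i,k}\big[F_i(x_k^i)-F_i(z^i)\big]+2d^2(z,z^i).$$

Apply (2) to (5) and add over the nodes:

$$U_k(z)-U_{k-1}(z)\le\xi_k(z)-\kappa e_k-2\sum_{i\in K_k}\alpha_{i,k}\big[F_i(x_k^i)-F_i(z^i)\big]+2\sum_id^2(z,z^i).\tag{A2}$$

If $z$ is $\mathcal F_{k-1}$-measurable and takes finitely many values, Assumption 1 gives $\mathbb E[\xi_k(z)\mid\mathcal F_{k-1}]=0$. The triangle and Cauchy–Schwarz inequalities give

$$\xi_k(z)^2\le4m\,e_kU_{k-1}(z),\qquad d(x_k^i,x_{k-1}^i)\le2\sqrt{e_k}.\tag{A3}$$

**Step 3: consequences of connectivity.** Condition on the past and consider the next $B$ rounds. By Assumption 1, the expected numbers of messages delivered to and from node $i$ are equal. By Assumption 2, their sum is at least $p$. Node $i$ receives at most $B$ messages, so it receives one with probability at least $p/(2B)$. It broadcasts with probability at least $1/m$.

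For either choice of $K_k$, iterating this bound and using the Azuma–Hoeffding inequality yields

$$\mathbb P\big(\Gamma_k(i)=\Gamma_l(i)\mid\mathcal F_l\big)\le Ce^{-c(k-l)}\quad(l\le k),\qquad\mathbb P\big(\Gamma_k(i)<ck\big)\le Ce^{-ck}.\tag{A4}$$

Let $\hat x_k^i$ be the output of the latest proximal step of node $i$ up to round $k$, or $x^*$ if there has been none. Then $F_i(\hat x_k^i)<\infty$. Define

$$Q_k=e_k+\frac{f(x_k)}k+\sum_{i\in K_k}\alpha_{i,k}g_i(x_k^i),$$

$$D_k=e_k+s_k^2+\frac{f(x_k)}k+\sum_i\Big[d^2(\hat x_k^i,x_k)+\frac{g_i(\hat x_k^i)}{1+\Gamma_k(i)}\Big].$$

We claim that for every $T$,

$$\sum_{k=1}^T\mathbb ED_k\le C+C\sum_{k=1}^T\mathbb EQ_k.\tag{A5}$$

First put $Z=\sum_{l=k+1}^{k+B}\sqrt{e_l}$. If a message passes between $i$ and $j$ in these rounds, (A3) gives $d(x_k^i,x_k^j)\le4Z$. So $s_k\le4mZ$ on the event in Assumption 2, and therefore $p\,\mathbb Es_k^2\le16m^2\mathbb EZ^2$. Since $s_{k+B}\le s_k+4Z$ always holds,

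$$\mathbb Es_{k+B}^2\le C\sum_{l=k+1}^{k+B}\mathbb Ee_l.$$

The terms $s_k$ with $k<B$ are bounded by a constant.

Next fix $i$, and let $\chi_{l,k}$ be the indicator of $\Gamma_l(i)=\Gamma_k(i)$. By (A3),

$$d(\hat x_k^i,x_k^i)\le d(x_0^i,x^*)\chi_{0,k}+2\sum_{l=1}^k\sqrt{e_l}\,\chi_{l,k}.$$

Cauchy–Schwarz with weights $(k-l+1)^{-2}$ gives

$$d^2(\hat x_k^i,x_k)\le Cs_k^2+C\chi_{0,k}+C\sum_{l=1}^k(k-l+1)^2e_l\,\chi_{l,k}.$$

Since $g_i(x^*)=0$, we also have

$$\frac{g_i(\hat x_k^i)}{1+\Gamma_k(i)}\le\sum_{l\le k:\ i\in K_l}\alpha_{i,l}\,g_i(x_l^i)\,\chi_{l,k}.$$

In the last two bounds, condition the $l$-th term on $\mathcal F_l$, apply (A4), and sum over $k\le T$. This proves (A5).

**Step 4: the step sizes.** For $r\ge0$ let $W_r=\{2^r+1,\dots,2^{r+1}\}$ and $\mathcal D_r=\sum_{k\in W_r}D_k$. Partition $W_r$ into consecutive *blocks* of length $N_r=2^{\lfloor r/4\rfloor}$. Define

$$w_{i,k}=\alpha_{i,k}-\frac1k,\qquad\beta_{i,r}=H(\Gamma_{2^r}(i))-H(2^r)-\log\delta_i,\qquad\Lambda_r=\max_i\frac{1+2^r}{1+\Gamma_{2^r}(i)}.$$

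For $k>2^r$, both $\alpha_{i,k}$ and $|w_{i,k}|$ are at most $\Lambda_r2^{-r}$. By (7),

$$\sum_{k\in W_r}w_{i,k}=\beta_{i,r+1}-\beta_{i,r}.\tag{A6}$$

Collect the errors in

$$\varepsilon_r=\Lambda_r2^{-r/4}+\sum_i\Big(|\beta_{i,r}|+|\beta_{i,r+1}|+\sum_{\text{blocks }I\subseteq W_r}\Big|\sum_{k\in I}w_{i,k}\Big|\Big).$$

We show that

$$\sum_r\mathbb E\varepsilon_r^2<\infty.\tag{A7}$$

Let $E_r$ be the event that $\Gamma_{2^r}(i)\ge c2^r$ for all $i$, with $c$ from (A4). Since $\varepsilon_r\le C2^r$ always, the complements of the $E_r$ contribute a finite amount to (A7).

On $E_r$ we have $\Lambda_r\le C$. The expansion $H(a)=\log a+\text{const}+O(1/a)$ gives, on $E_r$,

$$|\beta_{i,r'}|\le C\big|2^{-r'}\Gamma_{2^{r'}}(i)-\delta_i\big|+C2^{-r}\qquad(r'=r,\ r+1).$$

For a block $I=\{u+1,\dots,u+N\}$ with $N=N_r$, identity (7) gives, on $E_r$,

$$\sum_{k\in I}w_{i,k}=\frac N{\Gamma_u(i)}\Big(\frac{\Gamma_{u+N}(i)-\Gamma_u(i)}N-\frac{\Gamma_u(i)}u\Big)+O(N^24^{-r}).$$

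By (3) and $u\ge N$, the bracket has $L^2$ norm at most $2\sqrt{v(N)}$. There are $2^r/N$ blocks, so Minkowski's inequality yields

$$\|\varepsilon_r\mathbf 1_{E_r}\|_{L^2}\le C\big(2^{-r/4}+\sqrt{v(N_r)}\big).$$

Finally, $\sum_rv(N_r)=4\sum_lv(2^l)<\infty$ by Cauchy condensation. This proves (A7).

We also need a pathwise estimate. For every integer interval $I\subseteq W_r$ and every $z\in\mathcal X$,

$$\Big|\sum_{k\in I}\sum_i\alpha_{i,k}\big[f_i(x_k^i)-f_i(z)\big]-\sum_{k\in I}\frac{f(x_k)-f(z)}k\Big|\le C\varepsilon_r\Big(\max_{k\in I}d(x_k,z)+\sqrt{\mathcal D_r}\Big).\tag{A8}$$

To prove it, first replace $x_k^i$ by $x_k$. This costs at most

$$mL\Lambda_r2^{-r}\sum_{k\in W_r}s_k\le C\Lambda_r2^{-r/2}\sqrt{\mathcal D_r}.$$

It remains to bound $\sum_{k\in I}w_{i,k}[f_i(x_k)-f_i(z)]$ for each $i$. The interval $I$ consists of whole blocks and at most $2N_r$ other indices. The other indices contribute at most $2LN_r\Lambda_r2^{-r}\max_Id(x_k,z)$.

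On each whole block, replace $x_k$ by the iterate at the first index of the block. The resulting terms total at most $L\varepsilon_r\max_Id(x_k,z)$. By (A3), the replacements cost at most

$$2LN_r\Lambda_r2^{-r}\sum_{k\in W_r}\sqrt{e_k}\le2L\Lambda_r2^{-r/4}\sqrt{\mathcal D_r}.$$

This proves (A8).

**Step 5: the oscillation estimate.** We show that for $r\ge1$,

$$\mathbb E\Delta_r^2\le C\,\mathbb E\big(\mathcal D_{r-1}+\mathcal D_r+\varepsilon_{r-1}^2+\varepsilon_r^2\big).\tag{A9}$$

Write $\mathcal D=\mathcal D_{r-1}+\mathcal D_r$ and $\varepsilon=\varepsilon_{r-1}+\varepsilon_r$. Choose a deterministic $j\in W_{r-1}$ with $2^{r-1}\mathbb ED_j\le\mathbb E\mathcal D_{r-1}$. Set $z=x_j$, $z^i=\hat x_j^i$, and

$$Y=\max_{j\le l\le2^{r+1}}U_l(z),\qquad M=\max_{j\le l\le2^{r+1}}\Big|\sum_{k=j+1}^l\xi_k(z)\Big|.$$

Sum (A2) over $j<k\le l$, where $l\le2^{r+1}$. Use $U_j(z)\le mD_j$ and

$$F_i(x_k^i)-F_i(z^i)\ge f_i(x_k^i)-f_i(z)-Ld(z,z^i)-g_i(z^i).$$

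The resulting terms are bounded as follows.

- The terms $d^2(z,z^i)$ total at most $C2^rD_j$.
- Since $\alpha_{i,k}\le1/(1+\Gamma_j(i))$, the terms $\alpha_{i,k}g_i(z^i)$ total at most $C2^rD_j$.
- The terms $\alpha_{i,k}Ld(z,z^i)$ total at most $C\Lambda_{r-1}\sqrt{D_j}\le C\varepsilon\sqrt{2^rD_j}$.
- By $f\ge0$ and (A8), applied in $W_{r-1}$ and in $W_r$, the terms $-\alpha_{i,k}[f_i(x_k^i)-f_i(z)]$ total at most $2^{r+1}f(x_j)/j+C\varepsilon(\sqrt Y+\sqrt{\mathcal D})$. Here $f(x_j)/j\le D_j$.

Taking the maximum over $l$ and using Young's inequality,

$$Y\le M+\tfrac14Y+C\big(2^rD_j+\mathcal D+\varepsilon^2\big).$$

The point $z$ is $\mathcal F_j$-measurable, so Lemma 3.2 and (A3) give

$$\mathbb EM\le C\,\mathbb E\sqrt{Y\mathcal D}\le\tfrac14\mathbb EY+C\,\mathbb E\mathcal D.$$

By the choice of $j$, it follows that $\mathbb EY\le C\,\mathbb E(\mathcal D+\varepsilon^2)$. Since $j\le2^r$, we have $\Delta_r^2\le4Y$, and (A9) follows.

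**Step 6: the Lyapunov function.** Apply (A8) with $I=W_r$ and $z=x_{2^r}$. Then use (A6) and $|f_i(x_{2^{r+1}})-f_i(x_{2^r})|\le L\Delta_r$. This gives

$$\begin{aligned}\sum_{k\in W_r}\sum_i\alpha_{i,k}f_i(x_k^i)\ge{}&\sum_{k\in W_r}\frac{f(x_k)}k+\sum_i\big[\beta_{i,r+1}f_i(x_{2^{r+1}})-\beta_{i,r}f_i(x_{2^r})\big]\\&-C\varepsilon_r\big(\Delta_r+\sqrt{\mathcal D_r}\big).\end{aligned}\tag{A10}$$

Define the $\mathcal F_{2^r}$-measurable variable

$$V_r=U_{2^r}(x^*)+2\sum_i\beta_{i,r}f_i(x_{2^r})+2L^2\Big(\sum_i|\beta_{i,r}|\Big)^2.$$

Since $|f_i(x_{2^r})|\le L\sqrt{U_{2^r}(x^*)}$, we have $V_r\ge\frac12U_{2^r}(x^*)\ge0$. Sum (A2) over $W_r$ with $z=z^i=x^*$, write $F_i-F_i(x^*)=f_i+g_i$, and insert (A10):

$$V_{r+1}\le V_r+\sum_{k\in W_r}\xi_k(x^*)-\kappa\sum_{k\in W_r}Q_k+R_r,\qquad R_r=C\varepsilon_r\big(\Delta_r+\sqrt{\mathcal D_r}+\varepsilon_r\big).\tag{A11}$$

Let $\Sigma_t=\sum_{r\le t}\mathbb E\mathcal D_r$. Take expectations in (A11), sum over $r\le t$, and use (A5). Then apply Cauchy–Schwarz with (A7) and (A9), noting that $Q_1$ and $\Delta_0$ are bounded. We obtain

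$$\Sigma_t\le C+C\sum_{r\le t}\mathbb ER_r\le C+C\sqrt{1+\Sigma_t}.$$

Each $\Sigma_t$ is finite, so $\sup_t\Sigma_t<\infty$. Consequently

$$\sum_r\mathbb E\big(\mathcal D_r+\Delta_r^2+R_r\big)<\infty.\tag{A12}$$

Since $s_k^2\le D_k$, the theorem follows. ∎

## Appendix 2. Proof of Theorem 3.5

We keep the notation of Appendix 1. By (A7) and (A12), the variables $\varepsilon_r$, $\mathcal D_r$, $\Delta_r$ and $s_k$ tend to zero almost surely. It is therefore enough to treat $x_k=x_k^1$.

**Distances to minimizers converge.** Fix $x^*\in S$. By (A11),

$$\mathbb E[V_{r+1}\mid\mathcal F_{2^r}]\le V_r+\mathbb E[R_r\mid\mathcal F_{2^r}].$$

Lemma 3.1 and (A12) show that $V_r$ converges almost surely. Hence $U_{2^r}(x^*)$ is bounded. Since $\beta_{i,r}\to0$, it converges too. Using $s_k\to0$ and $\Delta_r\to0$, we conclude that $d(x_k,x^*)$ converges almost surely. In particular, $(x_k)$ is bounded.

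The possible values of all iterates form a countable set. Close this set under taking midpoints, and let $\mathcal X_0$ be the closure of the result. It is a deterministic, separable, closed convex set. Put $S_0=S\cap\mathcal X_0$. Using a countable dense subset of $S_0$, we find one event of probability one on which $d(x_k,z)$ converges for every $z\in S_0$. Fix an outcome for which all the limits above hold.

**The iterates minimize $f$.** Choose $j_r\in W_r$ with $D_{j_r}\le2^{-r}\mathcal D_r$. The definition of $D_k$ gives

$$f(x_{j_r})\to0,\qquad g_i(\hat x_{j_r}^i)\to0,\qquad d(\hat x_{j_r}^i,x_{j_r})\to0.\tag{B1}$$

For $k\in W_r$ we have $f(x_k)\le f(x_{j_r})+mL\Delta_r$. Thus $f(x_k)\to0$ along the whole sequence.

**Weak convergence.** Let $z$ be the asymptotic centre of a subsequence, and let $\eta>0$. The closed convex set $\mathcal X_0\cap\{f\le\eta\}$ contains all late iterates. Projecting $z$ onto it does not increase the distance to any of them. By uniqueness of the centre, $z$ belongs to this set. As $\eta$ is arbitrary, (A1) gives $z\in S_0$.

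Let $z'$ be the centre of another subsequence. Both $d(x_k,z)$ and $d(x_k,z')$ converge, and each limit is at most the other. So $z'$ is also a centre of the first subsequence, and $z'=z$. This proves weak convergence to a point $x_\infty\in S$.

**Case (a).** By (B1), the points $\hat x_{j_r}^j$ and the values $F_j(\hat x_{j_r}^j)$ are bounded, so these points lie in a compact set. Since $\Delta_r\to0$, the distance from $x_k$ to that set tends to zero. Every subsequence therefore has a convergent subsequence. Its limit is its asymptotic centre, which is $x_\infty$.

**Case (b).** Apply (4) to the midpoints of $x_\infty$ with $x_{j_r}$ and with each $\hat x_{j_r}^i$. Convexity gives

$$2\mu\,d^2(\hat x_{j_r}^j,x_\infty)\le\sum_iF_i(\hat x_{j_r}^i)-F^*+L_0\sum_id(\hat x_{j_r}^i,x_{j_r}).$$

The right side is at most $f(x_{j_r})+\sum_i[g_i(\hat x_{j_r}^i)+2Ld(\hat x_{j_r}^i,x_{j_r})]$, which tends to zero by (B1). With $\Delta_r\to0$, this gives $d(x_k,x_\infty)\to0$.

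**Objective values.** Almost surely, $f(x_k^i)\to0$ holds simultaneously for all integers $L>L_0$. Choose $L$ so large that every objective is $L$-Lipschitz on an open ball containing all the iterates of this outcome. Any $z$ in the ball is a local, and hence global, minimizer of $F_i+Ld(\cdot,z)$. So $f=F-F^*$ on the ball, and $F(x_k^i)\to F^*$. ∎

## Appendix 3. Proof of Theorem 3.6

**The network.** Use the path $1-2-3$, with broadcasters and link states all independent. In round $k$, link $\{2,3\}$ works with probability $\frac12$ and link $\{1,2\}$ works with probability $\frac12(1+\sigma_k)$. The numbers $\sigma_k\in[-\frac12,\frac12]$ are deterministic and are chosen below.

Assumption 1 holds. Node 2 broadcasts and reaches both neighbours with probability at least $1/24$, so Assumption 2 holds with $B=1$. With $(\delta_1,\delta_2,\delta_3)=(\frac16,\frac13,\frac16)$, the left side of (3) is at most

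$$\frac1N+\Big(\frac1N\sum_{l=k+1}^{k+N}\sigma_l\Big)^2.\tag{C1}$$

In both parts the gradients will be bounded, and $x_k^i=y_k^i-\alpha_{i,k}\nabla F_i(x_k^i)$. Averaging never increases the disagreement, and multiplies it by $1-\theta$ when node 2 reaches both neighbours.

We have $\|\alpha_{i,k}\|_{L^2}\le C/k$. This is immediate in part (b). In part (a) it follows from (A4), which used only Assumptions 1 and 2. Hence

$$\|s_k\|_{L^2}\le\sqrt{1-\theta/24}\;\|s_{k-1}\|_{L^2}+C/k,$$

and so $\|s_k\|_{L^2}\le C/k$. The sum of the iterates satisfies

$$\sum_ix_k^i-\sum_ix_{k-1}^i=\zeta_k-\sum_i\alpha_{i,k}\nabla F_i(x_k^i),\qquad\zeta_k=\theta\sum_{i\in J_k}(x_{k-1}^{i_k}-x_{k-1}^i).\tag{C2}$$

The $\zeta_k$ are martingale differences with $\|\zeta_k\|\le2s_{k-1}$. Since $\sum_kk^{1/2}\mathbb Es_k^2<\infty$, the series $\sum_kk^{1/2}s_k^2$ and $\sum_kk^{1/4}\zeta_k$ converge almost surely. With summation by parts, this gives, almost surely,

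$$s_k=o(k^{-1/4}),\qquad\sup_{l>k}\Big\|\sum_{j=k+1}^l\zeta_j\Big\|=o(k^{-1/4}).\tag{C3}$$

**Part (a).** For $r\ge1$ let $a_r=\min\{v(2^r),1/(4r)\}^{1/2}$. Then $\sum_ra_r^2=\infty$. Otherwise monotonicity would give $ra_r^2\to0$, so $a_r^2=v(2^r)$ for large $r$, contradicting $\sum_rv(2^r)=\infty$.

Set $\sigma_1=\sigma_2=0$. For $r\ge1$, set $\sigma_k=a_r$ on the first half of $W_r$ and $\sigma_k=-a_r$ on the second half.

Each whole $W_r$ contributes zero to the sum in (C1). At most two are met partially, and each contributes at most $a_r\min\{N,2^r\}\le N\sqrt{v(N)}$, by the two monotonicity properties of $v$. Since $1/N\le v(N)/v(1)$, inequality (3) holds with a constant multiple of $v$.

Let $h$ be the Huber function, equal to $\rho^2/2$ for $\rho\le1$ and to $\rho-\frac12$ for $\rho\ge1$. For $x=(t,u)\in\mathbb R^2$, take

$$F_1(x)=-u,\qquad F_2(x)=0,\qquad F_3(x)=h(\|x\|)-t+u.$$

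These functions are convex and differentiable with bounded gradients, and $S=\{(t,0):t\ge1\}$. Write

$$x_k^3=(t_k,u_k),\qquad\frac{x_k^3}{\max\{1,\|x_k^3\|\}}=(1-\pi_k,\ q_k).$$

This vector has norm at most one, so $q_k^2\le2\pi_k$. Equation (C2) becomes

$$\sum_ix_k^i-\sum_ix_{k-1}^i=\zeta_k+\big(\alpha_{3,k}\pi_k,\ \ \alpha_{1,k}-\alpha_{3,k}-\alpha_{3,k}q_k\big).\tag{C4}$$

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely

$$6\Gamma_k(1)=k+\sum_{l\le k}\sigma_l+O(k^{3/4}),\qquad6\Gamma_k(3)=k+O(k^{3/4}).\tag{C5}$$

Fix an outcome satisfying (C3) and (C5), and suppose that the iterates of some node are bounded. Then all are bounded, by (C3). Constants may now depend on the outcome.

The first coordinate of (C4) gives $\sum_k\alpha_{3,k}\pi_k<\infty$. Hence the numbers $\rho_r=\sum_{k\in W_r}\alpha_{3,k}q_k^2$ are summable. Boundedness also gives $|u_k|\le C|q_k|$.

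By (7) and (C5), the sums of $\alpha_{3,k}$ over $(2^r,\frac98 2^r]$, over $(\frac54 2^r,\frac32 2^r]$ and over $W_r$ tend to $\log\frac98$, $\log\frac65$ and $\log2$. For large $r$ we can therefore choose $j$ in the first interval and $k$ in the second such that

$$|u_j|+|u_k|\le C\sqrt{\rho_r}.$$

Cauchy–Schwarz gives $\sum_{l\in W_r}\alpha_{3,l}|q_l|\le C\sqrt{\rho_r}$. Summing the second coordinate of (C4) from $j+1$ to $k$ and using (C3), we get

$$\sum_{l=j+1}^k(\alpha_{1,l}-\alpha_{3,l})\le C\sqrt{\rho_r}+C2^{-r/4}.\tag{C6}$$

On the other hand, for $k'$ in the first half of $W_r$, (7) and (C5) give

$$\sum_{l\le k'}(\alpha_{1,l}-\alpha_{3,l})=\log\big(1+a_r(1-2^r/k')\big)+O(2^{-r/4}).$$

Since $1-2^r/j\le\frac19$ and $1-2^r/k\ge\frac15$, the left side of (C6) is at least

$$\log(1+a_r/5)-\log(1+a_r/9)-C2^{-r/4}\ge a_r/20-C2^{-r/4}.$$

Thus $a_r^2\le C(\rho_r+2^{-r/2})$ for large $r$, which contradicts $\sum_ra_r^2=\infty$. The iterates of every node are therefore almost surely unbounded.

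**Part (b).** Take $\sigma_k=1/(2\log(k+2))$. By (C1), Assumption 3 holds with $v(N)=C/\log^2(N+1)$. On $\mathbb R$, take $F_1(x)=-x$, $F_2=0$ and $F_3(x)=x$, which satisfy Assumption 4.

With the steps $1/(k\delta_i)$, the increment in (C2) is $\zeta_k+\alpha_{1,k}-\alpha_{3,k}$. The variables $\alpha_{1,k}-\alpha_{3,k}$ are independent, with mean $\sigma_k/k$ and variance $O(k^{-2})$. Since $\sum_k\sigma_k/k=\infty$, their partial sums tend to $+\infty$ almost surely. By (C3), so does every $x_k^i$. ∎
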